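# How Much of the Objective Does One Optimal Decision Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated noisy observations of one optimal decision of a linear program identify a vertex, and with it a full-dimensional cone of compatible costs. We ask how accurately that vertex determines the cost. Let the cost be uniform on the unit sphere. The smallest mean squared error allowed by any polytope with $m$ constraints in $n$ variables is, up to absolute constants, $m^{-2/(n-1)}/\min\{n,\log(em/n)\}$. For $m\le e^n$ this is of order $1/\log(em/n)$, whereas counting vertices excludes only errors below about $n/m$. Gaussian constraints attain the logarithmic rate, and we find their exact leading constant. Two decisions under different constraints can do far better: their error can fall polynomially in $m/n$. We also show that the analytic center of the cone has at most twice the Bayes error at every nondegenerate vertex. The incenter and the circumcenter can be asymptotically orthogonal to the cost even when the Bayes error vanishes.

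## 1. Introduction

Inverse optimization infers the objective of a decision-maker from the decisions taken (Ahuja and Orlin 2001). Ahmadi et al. (2026) study the regime in which a single decision is observed many times with noise. Their two-stage pooled estimator recovers the optimal vertex and reports the cone of costs for which it is optimal. Further observations cannot shrink this cone, so the objective is not identified. In their experiments with uniformly distributed costs, the cost returned by the pooled model has median cosine 0.07–0.23 with the true one.

This paper concerns the size of the remaining ambiguity. A high-dimensional cone can have nearly orthogonal extreme rays while almost all of its mass lies near one direction. A vertex may therefore determine the cost accurately without identifying it. We ask how many constraints this takes, and which point of the cone should be reported.

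Unless the number of constraints is exponential in $n$, the best possible mean squared error is of order $1/\log(em/n)$ (Theorem 2). The error can thus tend to zero exactly when $m/n\to\infty$, but in high dimension an error of $\varepsilon$ takes $ne^{\Theta(1/\varepsilon)}$ constraints. At a nondegenerate vertex, one convex program in $n$ variables comes within a factor of two of the best estimator (Theorem 1).

### 1.1 Contributions

**1. The optimal rate.** We determine the smallest error up to absolute constants for all $m>n\ge2$ (Theorem 2). When $m/n\to\infty$ and $\log m=o(n)$, its leading constant lies between $1/10$ and $1/2$. For Gaussian constraints the constant is exactly $1/2$ (Theorem 3).

**2. A near-optimal estimator.** The analytic center has a guarantee that depends on neither the dimension nor the shape of the cone (Theorem 1). The incenter and the circumcenter have no such guarantee (Proposition 1).

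**3. One instance against two.** Two fixed polytopes with $O(n\varepsilon^{-2}\log(1/\varepsilon))$ constraints each give error $\varepsilon$ (Theorem 4). The exponential requirement is therefore specific to a single instance.

All proofs are in the electronic companion.

### 1.2 Relevant Literature

Besbes et al. (2025) select the circumcenter of the compatible cone and Zattoni Scroccaro et al. (2025) its incenter, both on worst-case grounds. Chan et al. (2026) sample the posterior of a cost on the sphere and prove consistency when the instance varies. Fatemi et al. (2026) give tight generalization bounds over independent instances, and Gupta and Zhang (2022) choose instances adaptively. To our knowledge, the error left by one instance has not been determined as a function of $m$ and $n$.

The analytic center (Sonnevend 1986) has served as a tractable estimate in conjoint analysis (Toubia et al. 2004) and classification (Trafalis and Malyscheff 2002). Our contribution here is the guarantee.

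The closest geometric work is that of Gorodzha et al. (2026), who determine how many vertices are needed to approximate a ball in volume. They also exploit barycentric averaging on simplicial facets, and the factor $m^{-2/(n-1)}$ is the familiar cap-covering law of that literature. Their error is radial, whereas ours measures the spread of directions within each cone. The facet calculation for Theorem 3 is a standard method for random polytopes (Fleury 2012, Gorodzha et al. 2026), and the inradius estimate in its proof is of a known type (Gluskin 1989).

Our lower bound uses three existing ideas: the strong self-concordance of the logarithmic barrier (Laddha et al. 2020), the expected projection under determinantal sampling (Dereziński et al. 2020), and counting sparse approximations as in Maurey's method (Carl and Pajor 1988). We prove the forms we need.

## 2. Setting: The Error Left by a Vertex

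Let $n\ge2$. Let $\Omega=\{x\in\mathbb R^n:Ax\ge b\}$ be nonempty and bounded, with $m$ nonzero rows $a_i^\top$, so that $m>n$. For a vertex $z$, let $I(z)$ be its active set and $\mathcal K(z)=\operatorname{cone}\{a_i:i\in I(z)\}$. A vertex is *nondegenerate* if $|I(z)|=n$, and $\Omega$ is nondegenerate if all its vertices are. Norms are Euclidean, $c$ and $C$ denote positive absolute constants, and
$$L:=\log(em/n).$$

The cost $\theta$ is uniform on the unit sphere $\mathbb S$. Almost surely, $\min_{x\in\Omega}\theta^\top x$ has a unique solution $z_0$, which is a vertex. Given $z_0=z$, the cost is uniform on $\mathcal K(z)\cap\mathbb S$ (see Ahmadi et al. 2026, Theorem 1 and Proposition 1). With $\mu(z):=\mathbb E[\theta\mid z_0=z]$, the *Bayes error* is
$$\mathcal E(\Omega):=\min_{\hat\theta}\mathbb E\|\theta-\hat\theta(z_0)\|^2=1-\mathbb E\|\mu(z_0)\|^2 .$$
Estimators may take any value in $\mathbb R^n$. Among unit vectors, the best expected cosine with $\theta$ at $z$ is $\|\mu(z)\|$.

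If the data are $x^k=z_0+\xi^k$ with noise independent of $\theta$, no estimator has error below $\mathcal E(\Omega)$, whatever the number of observations. We write $\mathcal E^*(n,m)$ for the infimum of $\mathcal E(\Omega)$ over polytopes with at most $m$ constraints.

## 3. Estimating the Objective at a Vertex

### 3.1 The Analytic Center

**Definition 1.** The *analytic center* of the cone at a nondegenerate vertex $z$ is $\theta_{\rm ac}(z)=\sum_{i\in I(z)}\lambda_i^*a_i$, where $\lambda^*$ is the unique solution of
$$\max_{\lambda>0}\Big\{\sum_{i\in I(z)}\log\lambda_i:\ \Big\|\sum_{i\in I(z)}\lambda_ia_i\Big\|\le1\Big\}.$$

It is a unit vector in the interior of $\mathcal K(z)$, so optimizing it over $\Omega$ returns $z$ and no other point.

**Theorem 1 (Guarantee for the analytic center).** *Let $z$ be a nondegenerate vertex.*

*(i) The expected cosine of the analytic center is at least the square of the best possible: $\theta_{\rm ac}(z)^\top\mu(z)\ge\|\mu(z)\|^2$. Equivalently,*
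$$\mathbb E\big[\|\theta-\theta_{\rm ac}(z)\|^2\mid z_0=z\big]\le2\,\mathbb E\big[\|\theta-\mu(z)\|^2\mid z_0=z\big].$$

*(ii) The left side is also at most the computable quantity*
$$\frac1{n(n+1)}\sum_{i\in I(z)}\tan^2\angle\big(a_i,\theta_{\rm ac}(z)\big).$$

The reason for (i) is that the posterior mean satisfies the optimality conditions of a weighted analytic center, with all weights in $(0,1]$.

Now suppose the noise is i.i.d., centered, square integrable, and independent of $\theta$. Under squared loss, the two-stage pooled estimate $\tilde z_K$ from $K$ observations equals the true vertex with probability tending to one (Ahmadi et al. 2026, Theorem 6).

**Corollary 1.** *Let $\Omega$ be nondegenerate. Report $\theta_{\rm ac}(\tilde z_K)$ if $\tilde z_K$ is a vertex, and any unit vector otherwise. The mean squared error is at most $2\mathcal E(\Omega)+4\mathbb P(\tilde z_K\ne z_0)$, and the second term tends to zero.*

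### 3.2 The Incenter and the Circumcenter

The incenter of a cone is the axis of the largest circular cone inside it. The circumcenter is the axis of the smallest circular cone containing it.

**Proposition 1.** *There are nondegenerate polytopes $\Omega_n\subset\mathbb R^n$ with $\mathcal E(\Omega_n)=O(n^{-1/2})$ on which both the incenter and the circumcenter of $\mathcal K(z_0)$ have expected absolute cosine $O(n^{-1/4})$ with $\theta$.*

On these polytopes the error of the analytic center tends to zero. The errors of the other two centers tend to 2, the error of a random guess.

## 4. The Limits of One Decision

### 4.1 The Optimal Rate

**Theorem 2 (Optimal rate).**

*(i) For all $m>n\ge2$,*
$$c\,\frac{m^{-2/(n-1)}}{\min\{n,L\}}\le\mathcal E^*(n,m)\le C\,\frac{m^{-2/(n-1)}}{\min\{n,L\}}.$$

*(ii) Every polytope with $m$ constraints, degenerate or not, satisfies*
$$\mathcal E(\Omega)\ge\frac1{16\log(160\,m/n)}-\frac1n .$$

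*(iii) If $m/n\to\infty$ and $\log m=o(n)$, then*
$$\frac{1/10-o(1)}{L}\le\mathcal E^*(n,m)\le\frac{1/2+o(1)}{L}.$$

By (ii), an error of $\varepsilon$ in dimension $n\ge1/\varepsilon$ requires $m\ge(n/160)\,e^{1/(32\varepsilon)}$.

The number of possible decisions does not explain this. A polytope has at most $2\binom m{\lfloor n/2\rfloor}$ vertices (McMullen 1970), and an estimator with $N$ values has error at least $cN^{-2/(n-1)}$. Together these give a lower bound of only about $n/m$.

The stronger obstruction is that all the cones draw their rays from the same $m$ vectors. We show that if the error is $\varepsilon$, then about $\varepsilon n$ of the active normals span a subspace that captures a fifth of $\|\theta\|^2$ on average. There are enough such subspaces only if $\varepsilon L$ is bounded below.

### 4.2 Gaussian Constraints

For nondegenerate $\Omega$, define the average coherence of the active normals by
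$$\chi(\Omega):=\frac1n\,\mathbb E\sum_{i,j\in I(z_0)}\cos^2\angle(a_i,a_j).$$

**Proposition 2.** *Every nondegenerate polytope satisfies*
$$\mathcal E(\Omega)\ge\frac1{2(L+\chi(\Omega)+1)}-\frac1n .$$

In the regime of Theorem 2(iii), polytopes with $\chi=o(L)$ therefore cannot improve on the constant $1/2$. Gaussian constraints attain it.

**Theorem 3 (Gaussian constraints).** *Let the $a_i$ be independent standard Gaussian vectors, let $b=-\mathbf 1$, and let $m/n\to\infty$. There is an event $\mathcal G$, determined by $A$ and of probability at least $1-2e^{-nL}$, on which $\Omega$ is bounded and nondegenerate, such that the following hold.*

*(i) The unit vector $\hat\theta$ in the direction of $\sum_{i\in I(z_0)}a_i$ satisfies $\mathbb E[\|\theta-\hat\theta\|^2\mid\mathcal G]\le(1/2+o(1))/L$, uniformly in $n$.*

*(ii) If also $\log m=o(n)$, then $\mathbb E[\mathcal E(\Omega)\mid\mathcal G]=(1/2+o(1))/L$.*

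### 4.3 A Second Instance

**Theorem 4 (Two decisions).** *For all $m\ge2n$ there are two polytopes in $\mathbb R^n$, each with at most $m$ constraints, whose optimal vertices determine an estimator with*
$$\mathbb E\|\theta-\hat\theta\|^2\le C\sqrt{nL/m}.$$

Both polytopes are products of polygons and intervals, and both are fixed before either decision is seen.

## 5. Conclusion

A single optimal vertex leaves the objective unidentified, but it can determine the objective accurately when constraints greatly outnumber variables. For $m\le e^n$, the best accuracy improves only logarithmically in their ratio. At a nondegenerate vertex, the analytic center attains the available accuracy within a factor of two.

The results have four limitations. First, the best constant in Theorem 2(iii) remains open; we conjecture that it is $1/2$. Second, Theorem 1 does not cover degenerate vertices. Third, the upper bounds concern the uniform prior, although the lower bounds also apply to the worst-case error. Fourth, we do not claim that the exponent in Theorem 4 is optimal.

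# Electronic Companion

## EC.1. Proofs

We use the following standard facts.

- **(F1)** Reweighting a law by a positive nonincreasing function of $\|Y\|$, and renormalizing, does not increase $\mathbb E\|Y\|^2$. This is Chebyshev's association inequality.
- **(F2)** If $\alpha$ is uniform on the probability simplex in $\mathbb R^n$ and $\sum_iy_i=0$, then $\mathbb E\|\sum_i\alpha_iy_i\|^2=\sum_i\|y_i\|^2/(n(n+1))$.
- **(F3)** For $u\in\mathbb S$ and $h>0$, central projection carries surface measure on the hemisphere around $u$ to the density $h(h^2+\|Y\|^2)^{-n/2}$ on $\{hu+Y:Y\perp u\}$.
- **(F4)** Write $n$ points of $\mathbb R^n$ as $a_i=hu+y_i$, with $h>0$, $u\in\mathbb S$, and $y_i\perp u$. Then $da_1\cdots da_n$ is proportional to $\Delta(y)\,dy\,dh\,du$, where $\Delta(y)$ is the $(n-1)$-volume of $\operatorname{conv}\{y_i\}$ (Schneider and Weil 2008, Theorem 7.2.7).
- **(F5)** A standard Gaussian matrix with at most $n$ rows and $n$ columns has operator norm above $2\sqrt n+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek 2001, Theorem II.13).
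- **(F6)** A full-dimensional finitely generated cone can be partitioned, up to null sets, into cones each spanned by $n$ linearly independent generators (De Loera et al. 2010, Section 2.5).

**Lemma EC.1.** *Let $a_1,\dots,a_n$ be linearly independent, let $\theta$ be uniform on $\mathbb S\cap\operatorname{cone}\{a_i\}$, and write $\mu=\mathbb E\theta=\sum_i\bar\lambda_ia_i$. Then $w_i:=n\bar\lambda_i\,a_i^\top\mu$ lies in $(0,1]$.*

*Proof.* Let $U$ be the intersection of the cone with the unit ball, and let $X$ be uniform on $U$. Write $\lambda_i(x)$ for the $i$th coordinate of $x$ in the basis $(a_j)$. Then $\mathbb E\lambda_i(X)=\frac n{n+1}\bar\lambda_i>0$. The density of $\lambda_i(X)$ at $0+$ is
$$p=\frac{\operatorname{vol}_{n-1}(U\cap\{\lambda_i=0\})}{\|\nabla\lambda_i\|\operatorname{vol}U}>0.$$

The constant field $a_i$ is tangent to every flat face of $U$ except $\{\lambda_i=0\}$, where its inward flux is $p\operatorname{vol}U$. The spherical part of the boundary has area $n\operatorname{vol}U$, so the outward flux there is $n\,a_i^\top\mu\operatorname{vol}U$. The divergence theorem gives $p=n\,a_i^\top\mu$.

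By the Brunn–Minkowski inequality, $t\mapsto\mathbb P(\lambda_i(X)\ge t)^{1/n}$ is concave on the range of $\lambda_i(X)$. At zero its value is 1 and its right derivative is $-p/n$. Hence $\mathbb P(\lambda_i(X)\ge t)\le(1-tp/n)_+^n$. Integrating gives $\mathbb E\lambda_i(X)\le n/((n+1)p)$, so $w_i=p\bar\lambda_i\le1$. ∎

**Proof of Theorem 1.** The optimality conditions in Definition 1 say that $\lambda_i^*\,a_i^\top\theta_{\rm ac}$ does not depend on $i$. These $n$ numbers sum to one, so
$$n\lambda_i^*\,a_i^\top\theta_{\rm ac}=1. \tag{1}$$

(i) Put $r_i=\bar\lambda_i/\lambda_i^*$. Expanding first $\mu$ and then $\theta_{\rm ac}$ in the active normals gives
$$\theta_{\rm ac}^\top\mu=\frac1n\sum_ir_i=\frac1n\sum_i\frac{w_i}{r_i}.$$
Average the two expressions and use Lemma EC.1:
$$\theta_{\rm ac}^\top\mu\ge\frac1n\sum_i\sqrt{w_i}\ge\frac1n\sum_iw_i=\|\mu\|^2.$$
The errors of $\theta_{\rm ac}$ and $\mu$ are $2-2\theta_{\rm ac}^\top\mu$ and $1-\|\mu\|^2$, which gives the equivalent form.

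(ii) Let $y_i=a_i/(a_i^\top\theta_{\rm ac})-\theta_{\rm ac}$. Then $\|y_i\|=\tan\angle(a_i,\theta_{\rm ac})$, and $\sum_iy_i=0$ by (1). By (F3), $Y=\theta/(\theta^\top\theta_{\rm ac})-\theta_{\rm ac}$ has density proportional to $(1+\|Y\|^2)^{-n/2}$ on $\operatorname{conv}\{y_i\}$. Since $\|\theta-\theta_{\rm ac}\|\le\|Y\|$, the bound follows from (F1) and (F2). ∎

**Proof of Corollary 1.** The loss equals $\|\theta-\theta_{\rm ac}(z_0)\|^2$ when $\tilde z_K=z_0$ and is at most 4 otherwise. Apply Theorem 1(i) and the cited recovery theorem at each of the finitely many vertices. ∎

**Lemma EC.2.** *For $0<\varepsilon\le1/4$ there is a nondegenerate polytope with at most $(12/\varepsilon)^{n-1}$ rows, all of unit length, and $\mathcal E\le64\varepsilon^2/n$. At each vertex, its active rows lie within distance $2\varepsilon$ of a common unit vector.*

*Proof.* Take a maximal $\varepsilon$-separated subset of $\mathbb S$. The balls of radius $\varepsilon/2$ around its points are disjoint and lie in a shell of width $\varepsilon$. Comparing volumes bounds its size by $2n(1+2/\varepsilon)^{n-1}\le(12/\varepsilon)^{n-1}$.

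Perturb the points on $\mathbb S$ so that no $n+1$ lie on an affine hyperplane and every unit vector is within $2\varepsilon$ of one of them. Use them as rows, with $b=-\mathbf1$. The resulting polyhedron is bounded and nondegenerate.

The rows active at $z$ maximize $a_i^\top u$ for $u=-z/\|z\|$, so they lie within $2\varepsilon$ of $u$. The same is true of $\theta_{\rm ac}(z)$, because this cap is spherically convex. Thus $\|a_i-\theta_{\rm ac}\|\le4\varepsilon\le1$ and $\tan\angle(a_i,\theta_{\rm ac})\le8\varepsilon$. Apply Theorem 1(ii). ∎

**Proof of Proposition 1.** Let $n$ be large and $k=\lfloor\sqrt n\rfloor$. Take $\Omega'\subset\mathbb R^{n-2k}$ from Lemma EC.2 with $\varepsilon=1/4$. Let $\Omega_n$ be the product of $\Omega'$ and $k$ regular $N$-gons, and split $\theta=(\theta',\theta'')$ with $\theta''\in\mathbb R^{2k}$. We have
$$\|\theta-(\theta'/\|\theta'\|,0)\|^2=2-2\|\theta'\|\le2\|\theta''\|^2 .$$
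Estimating $\theta'/\|\theta'\|$ alone therefore gives $\mathcal E(\Omega_n)\le8k/n+2\mathcal E(\Omega')=O(n^{-1/2})$.

The circumcenter is the direction of the shortest $x$ with $a_i^\top x\ge\|a_i\|$ for all active $i$. This problem separates over the factors. The first block of its solution has norm at most $8/7$ by Lemma EC.2, and each polygon block has norm at least 1. The first block of the circumcenter thus has norm at most $2/\sqrt k$.

The incenter is the direction of the shortest $x$ such that the unit ball around $x$ lies in the cone. This problem also separates. Each polygon block has norm $1/\sin(\pi/N)$, and the first block does not depend on $N$. For large $N$, the first block of the incenter has norm at most $2/\sqrt k$ at every vertex.

For either center, the expected absolute cosine is at most $2/\sqrt k+\mathbb E\|\theta''\|\le2/\sqrt k+\sqrt{2k/n}$. ∎

**Lemma EC.3.** *Let $B$ be invertible with columns $a_1,\dots,a_n$, and let $g=B\lambda$ be a standard Gaussian vector conditioned on $\lambda\ge0$. Put $\Sigma=\frac14\sum_i\lambda_i^2a_ia_i^\top$. Then*
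$$\operatorname{Cov}(g)\succeq\mathbb E\big[\Sigma(I+\Sigma)^{-1}\big].$$

*Proof.* With $G=B^\top B$, the density of $\lambda$ is proportional to $e^{-\lambda^\top G\lambda/2}$ on the orthant. Call a smooth vector field $F(\lambda)$ *admissible* if it and its derivatives grow at most polynomially and $F_i=0$ on $\{\lambda_i=0\}$. Define $S_F=F^\top G\lambda-\operatorname{div}F$. Integration by parts produces no boundary terms, so
$$\mathbb E[S_F\,\varphi]=\mathbb E[F^\top\nabla\varphi] \tag{2}$$
for smooth $\varphi$ with the same growth. In particular, $\mathbb ES_F=0$.

Let $J$ be the Jacobian of $F$. The field $JF$ is admissible, because $F$ is tangent to the hyperplane $\{\lambda_i=0\}$ on which $F_i$ vanishes. Differentiation gives $F^\top\nabla S_F=F^\top GF+\operatorname{tr}(J^2)+S_{JF}$. Taking $\varphi=S_F$ in (2) yields
$$\mathbb ES_F^2=\mathbb E\big[F^\top GF+\operatorname{tr}(J^2)\big]. \tag{3}$$

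Fix $\zeta\in\mathbb R^n$. Put $D=\operatorname{diag}(\lambda)$ and $M=(4I+DGD)^{-1}$, and take the admissible field $F=DMD\zeta$. In the open orthant, $F=H^{-1}\zeta$ with $H=G+4D^{-2}$. Hence $\partial_jF=8\lambda_j^{-3}F_jH^{-1}e_j$. With $y=D^{-1}F$, this reads $J=8DM\operatorname{diag}(y)D^{-1}$. Since $0\preceq M\preceq I/4$,
$$\operatorname{tr}(J^2)=64\sum_{i,j}M_{ij}^2y_iy_j\le64\sum_i(M^2)_{ii}\,y_i^2\le4\|y\|^2 .$$
By (3), $\mathbb ES_F^2\le\mathbb E[F^\top HF]=\mathbb E[\zeta^\top H^{-1}\zeta]$.

By (2), $\operatorname{Cov}(S_F,\zeta^\top\lambda)=\mathbb E[\zeta^\top H^{-1}\zeta]$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}(\zeta^\top\lambda)\ge\mathbb E[\zeta^\top H^{-1}\zeta]$. Thus $\operatorname{Cov}(g)\succeq\mathbb E[BH^{-1}B^\top]$, and $BH^{-1}B^\top=(I+\Sigma^{-1})^{-1}$. ∎

**Proof of Theorem 2.**

*Step 1: Reduction to eigenvalues.* Write $\theta=g/R$, where $g$ is standard Gaussian and $R=\|g\|$ is independent of $\theta$. Subdivide every $\mathcal K(z)$ by (F6), and reveal to the estimator the cell that contains $\theta$. This can only reduce the error.

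On each cell define $\Sigma$ as in Lemma EC.3. Let its eigenvalues be $s_1\ge\dots\ge s_n$, and put $f(s)=s/(1+s)$. The estimate $\hat\theta$ is constant on the cell. Let $\Pi$ be the orthogonal projection onto a hyperplane orthogonal to $\hat\theta$. Conditionally on the cell,
$$n\,\mathbb E\|\theta-\hat\theta\|^2\ge n\,\mathbb E\|\Pi\theta\|^2=\mathbb E\|\Pi g\|^2\ge\operatorname{tr}(\Pi\operatorname{Cov}g)\ge\mathbb E\operatorname{tr}\big(\Pi\,\Sigma(I+\Sigma)^{-1}\big).$$
The projection removes at most the largest eigenvalue from the trace. Averaging over cells gives
$$n\,\mathcal E(\Omega)\ge\mathbb E\sum_{j\ge2}f(s_j)\ge k-1,\qquad k:=\mathbb E\sum_{j\ge1}f(s_j). \tag{4}$$

*Step 2: A sparse approximation.* Given $g$, let $V$ have columns $v_i=\lambda_ia_i/2$, indexed by the generators of its cell. Then $\Sigma=VV^\top$ and $g=2V\mathbf1$. Draw a subset $T$ of these indices with probability $\det(V_T^\top V_T)/\det(I+\Sigma)$. These probabilities sum to one, by the expansion of $\det(I+V^\top V)$ in principal minors.

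Let $P_T$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in T\}$. The same expansion, with a column $x$ appended to $V$, gives
$$\det(I+\Sigma+xx^\top)=\sum_T\det(V_T^\top V_T)\big(1+\|x-P_Tx\|^2\big).$$
The left side equals $\det(I+\Sigma)\,(1+x^\top(I+\Sigma)^{-1}x)$. Therefore $\mathbb E[I-P_T\mid g]=(I+\Sigma)^{-1}$, and taking traces gives $\mathbb E|T|=k$.

Since $g=2V\mathbf 1$, we have $gg^\top\preceq4n\Sigma$. Hence
$$\mathbb E\big[\|g-P_Tg\|^2\mid g\big]\le g^\top\Big(I+\frac{gg^\top}{4n}\Big)^{-1}g=\frac{4nR^2}{4n+R^2}.$$
The right side is concave in $R^2$, so its mean is at most $4n/5$. Thus $\mathbb E\|P_Tg\|^2\ge n/5$.

*Step 3: Counting subspaces.* Fix $\beta,\delta\in(0,1)$, and let $\rho=\delta\sqrt{1-\beta}\,n/m$. Define
$$Z=\sum_{T'\subseteq\{1,\dots,m\}}\rho^{|T'|}\exp\big(\beta\|P_{T'}g\|^2/2\big).$$
For fixed $T'$, the exponential has mean at most $(1-\beta)^{-|T'|/2}$. So $\mathbb EZ\le(1+\delta n/m)^m\le e^{\delta n}$. Keeping only the term $T'=T$ and using Jensen's inequality,
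$$\frac{\beta n}{10}-k\log\frac1\rho\le\mathbb E\log Z\le\delta n .$$
Together with (4), this gives
$$\mathcal E(\Omega)\ge\frac{\beta/10-\delta}{\log\big(m/(n\delta\sqrt{1-\beta})\big)}-\frac1n .$$
The choice $\beta=3/4$, $\delta=1/80$ proves (ii). Letting $\beta\to1$ and $\delta\to0$ after the limit in $(n,m)$ proves the lower bound in (iii).

*Step 4: The lower bound in (i).* Let $e$ be a top eigenvector of $\Sigma$, and put
$$\tau=\sum_{j\ge2}s_j=\sum_i\|v_i\|^2\sin^2\angle(v_i,e).$$
Since $g=2\sum_iv_i$, the Cauchy–Schwarz inequality gives $\sin^2\angle(g,e)\le4n\tau/R^2$ and $\sum_i\|v_i\|^2\ge R^2/(4n)$. By the second bound, some $i$ has $\sin^2\angle(v_i,e)\le4n\tau/R^2$. The sine of the angle between lines satisfies the triangle inequality, so
$$\tau\ge\frac{R^2}{16n}\min_{i\le m}\sin^2\angle(\theta,a_i).$$

For fixed $a$, the variable $\sin^2\angle(\theta,a)$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Hence $\mathbb P(\sin\angle(\theta,a)\le r)\le r^{n-1}$. The minimum above is therefore at least $(2m)^{-2/(n-1)}$ with probability at least $1/2$. Independently, $R^2\ge n/2$ with probability at least $1/8$, by the Paley–Zygmund inequality.

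Since $\sum_{j\ge2}f(s_j)\ge f(\tau)$, (4) gives
$$\mathcal E(\Omega)\ge c\,m^{-2/(n-1)}/n. \tag{5}$$
If $n\le32\log(160m/n)$, then $n\le C\min\{n,L\}$ and (5) is the required bound. Otherwise $\min\{n,L\}=L$, and (ii) gives $\mathcal E(\Omega)\ge c/L$.

*Step 5: Upper bounds.* Theorem 3(i), proved independently below, gives the upper bound in (iii). Combined with $\mathcal E\le1$ for bounded $m/n$, it gives $\mathcal E^*(n,m)\le C/L$ for all $m>n$. This proves (i) when $m<48^{n-1}$, since then $m^{-2/(n-1)}\ge48^{-2}$. When $m\ge48^{n-1}$, apply Lemma EC.2 with $\varepsilon=12m^{-1/(n-1)}$. ∎

**Proof of Proposition 2.** Normalize the rows to unit length. Condition on $z_0=z$ and use the notation of Lemma EC.3. Put
$$\ell_i=\mathbb E\lambda_i,\qquad t_i=a_i^\top\mathbb Eg,\qquad\chi_i=\sum_jG_{ij}^2,\qquad\nu=\operatorname{tr}\operatorname{Cov}(g).$$
Then $\sum_i\ell_it_i=\|\mathbb Eg\|^2=n-\nu$. By Lemma EC.1, $\ell_it_i=(\mathbb ER)^2w_i/n\in(0,1]$.

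Let $S_i=S_F$ for the field $F=\lambda_ie_i$. Equation (2) and the polarization of (3) give
$$\mathbb E[S_i(g-\mathbb Eg)]=\ell_ia_i,\qquad\mathbb E[S_iS_j]=\delta_{ij}+G_{ij}\mathbb E[\lambda_i\lambda_j].$$
For $\omega\in\mathbb R^n$, expanding $\mathbb E\|g-\mathbb Eg-\sum_i\omega_iS_ia_i\|^2\ge0$ yields
$$\nu\ge\sum_i(2\omega_i\ell_i-\omega_i^2)-\sum_{i,j}G_{ij}^2\,\omega_i\omega_j\mathbb E[\lambda_i\lambda_j]\ge\sum_i\big(2\omega_i\ell_i-\omega_i^2(1+\chi_i\mathbb E\lambda_i^2)\big).$$
A nonnegative variable with a log-concave density has second moment at most twice its squared mean, so $\mathbb E\lambda_i^2\le2\ell_i^2$. Optimizing over $\omega$ gives $\nu\ge\sum_i\ell_i^2/(1+2\chi_i\ell_i^2)$. By Cauchy–Schwarz,
$$(n-\nu)^2\le\nu\sum_it_i^2(1+2\chi_i\ell_i^2)\le\nu\sum_i(t_i^2+2\chi_i). \tag{6}$$

Now average over $z_0$. With $s=2\log(m/n)$, Jensen's inequality and the Gaussian tail bound give
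$$\mathbb E\sum_it_i^2\le\mathbb E\sum_{i\in I(z_0)}(a_i^\top g)^2\le ns+\sum_{i=1}^m\mathbb E\big((a_i^\top g)^2-s\big)_+\le ns+2me^{-s/2}=2nL.$$
Put $x=\mathbb E\nu/n$. Taking square roots in (6) and applying Cauchy–Schwarz again gives $(1-x)^2\le2x(L+\chi)$. Hence $x\ge1/(2(L+\chi+1))$. Finally, $(\mathbb ER)^2\ge n-1$, so $nx=n-(\mathbb ER)^2(1-\mathcal E)\le1+n\mathcal E$. ∎

**Proof of Theorem 3.** Let $\Phi$ be the standard normal distribution function. Put $p=2nL/(m-n)$ and $t=\Phi^{-1}(1-p)$. Both depend only on $m/n$, and $t^2=(2+o(1))L$.

Let $\mathcal G$ be the event that the rows are in general position and every facet-defining half-space of $\operatorname{conv}\{a_i\}$ has Gaussian measure above $1-p$. Consider each choice of $n$ rows and of a side of their hyperplane. A union bound gives
$$\mathbb P(\mathcal G^c)\le2\binom mn(1-p)^{m-n}\le2e^{-nL}.$$
On $\mathcal G$ the convex hull contains the closed ball of radius $t$ in its interior, so $\Omega$ is bounded. It is nondegenerate by general position.

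(i) By symmetry we may condition on the event that an optimal vertex exists and has active set $\{1,\dots,n\}$. Write $a_i=hu+y_i$ for $i\le n$, as in (F4). Up to null sets, this event requires two things:

- $u^\top a_j<h$ for all $j>n$, which has probability $\Phi(h)^{m-n}$;
- $\theta$ is the direction of $hu+Y$, where $Y=\sum_i\alpha_iy_i$ for some $\alpha$ in the probability simplex.

Apply (F4), (F3), and $dY\propto\Delta(y)\,d\alpha$. Given $(h,u)$, the pair $(y,\alpha)$ has density proportional to
$$\Delta(y)^2\exp\Big(-\tfrac12\sum_i\|y_i\|^2\Big)\big(1+\|Y\|^2/h^2\big)^{-n/2}. \tag{7}$$

Let $Q$ be the law obtained by omitting the last factor. Put $\bar y=\frac1n\sum_iy_i$, $y_i'=y_i-\bar y$, and $Y'=Y-\bar y$. Under $Q$, the variables $\bar y$, $y'$, and $\alpha$ are independent, $\alpha$ is uniform, and $\bar y\sim N(0,I_{n-1}/n)$.

The array $y'$ ranges over a space of dimension $(n-1)^2$, and $\Delta^2$ is homogeneous in $y'$ of degree $2(n-1)$. In polar coordinates, $\sum_i\|y_i'\|^2$ is therefore chi-squared with $n^2-1$ degrees of freedom. By (F2),
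$$\mathbb E_Q\|Y'\|^2=\frac{n-1}n,\qquad\mathbb E_Q\|Y\|^2\le2. \tag{8}$$

Integrating $\bar y$ out of (7) reweights the $Q$-law of $(y',\alpha)$ by a function of $Y'$. This function is a convolution of two radially nonincreasing functions, so it is radially nonincreasing. By (F1), $\mathbb E\|Y'\|^2\le1$ under (7).

The vectors $\theta$ and $\hat\theta$ are the directions of $hu+Y$ and $hu+\bar y$, both of norm at least $h$. Hence $\|\theta-\hat\theta\|\le\|Y'\|/h$, and the conditional mean squared error is at most $h^{-2}$. On $\mathcal G$ an optimal vertex exists and $h>t$. Therefore $\mathbb E[\|\theta-\hat\theta\|^2\mathbf 1_{\mathcal G}]\le t^{-2}$, which proves (i).

(ii) The upper bound follows from (i). For the lower bound, by Proposition 2 and Jensen's inequality it suffices to show that $\mathbb E[\chi(\Omega)\mid\mathcal G]=o(L)$. Let $A_I$ be the matrix of active rows. We use three estimates.

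First, $\min_i\|a_i\|^2\ge n/2$ except with probability $me^{-n/16}$, by the chi-squared lower tail bound.

Second, $nh^2=\|A_Iu\|^2\le CnL$ except with probability $e^{-nL}$. This follows from (F5) with $s^2=4nL$ and a union bound over all sets of $n$ rows.

Third, fix $h>t\ge1$. By (8) and Jensen's inequality, the last factor of (7) has $Q$-mean at least $3^{-n/2}$. Let $\mathbb P_0$ be the law of $n$ independent standard Gaussian vectors in $u^\perp$. Since $\Delta$ is the absolute value of a polynomial of degree $n-1$, Gaussian hypercontractivity gives $\mathbb E_0\Delta^4\le9^n(\mathbb E_0\Delta^2)^2$. By Cauchy–Schwarz, any event $\mathcal A$ determined by $y$ has probability at most $3^{3n/2}\,\mathbb P_0(\mathcal A)^{1/2}$ under (7). By (F5), the matrix with columns $y_i$ then has operator norm at most $6\sqrt n$, except with probability $e^{-2n}$.

Since $A_IA_I^\top=h^2\mathbf1\mathbf1^\top+(y_i^\top y_j)_{i,j}$, the three estimates together give
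$$\frac1n\sum_{i,j\in I(z_0)}\cos^2\angle(a_i,a_j)\le\frac4{n^3}\|A_IA_I^\top\|_F^2\le\frac4{n^3}\big(nh^2+36n^{3/2}\big)^2\le C\Big(1+\frac{L^2}n\Big).$$
The left side never exceeds $n$, and the exceptional probability is $o(1/n)$. Since $L\to\infty$ and $L=o(n)$, the conditional mean of $\chi$ is $o(L)$. ∎

**Proof of Theorem 4.** Let $q$ be the largest multiple of 4 with $q\le2m/n$, so that $q\ge m/n$. Take a regular $q$-gon whose cost cones are the sectors between the angles $2\pi i/q$ and $2\pi(i+1)/q$. The first polytope confines each of the pairs $(x_1,x_2),(x_3,x_4),\dots$ to this polygon. The second does the same for $(x_2,x_3),(x_4,x_5),\dots$. Unpaired coordinates lie in $[-1,1]$. Each polytope has at most $nq/2\le m$ constraints.

The two optimal vertices reveal the sector of $(\theta_j,\theta_{j+1})$ for every $j$. The coordinate axes are sector boundaries, so they also reveal all signs.

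Estimate $\log|\theta_{j+1}/\theta_j|$ by its value on the bisector of the sector, and call the error $\eta_j$. The polar angle $\phi$ of the pair is uniform, and the derivative of $\log|\tan\phi|$ has absolute value $2/|\sin2\phi|$. On a sector separated from the nearest axis by $i\ge1$ sectors, $|\eta_j|\le C/i$. On a sector adjacent to an axis, the conditional mean of $|\eta_j|$ is at most $C$, because $\int_0^1|\log s|\,ds<\infty$. Hence
$$\mathbb E|\eta_j|\le C(\log q)/q. \tag{9}$$

Let $d=\lceil\sqrt{q/\log q}\,\rceil$. Split the indices into consecutive windows of lengths between $d$ and $2d$, using a single window if $n<d$. On a window $W$, the signs and the estimated ratios determine a unit vector $\hat u_W$. Let $u_W=\theta_W/\|\theta_W\|$, and let $\eta_W$ be the sum of $|\eta_j|$ over consecutive pairs in $W$.

The coordinatewise ratios of $\hat u_W$ to $u_W$ are positive and within a factor $e^{\eta_W}$ of one another. Both vectors have unit norm, so all these ratios lie in $[e^{-\eta_W},e^{\eta_W}]$. Therefore
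$$\|\hat u_W-u_W\|^2\le\min\{4,(e^{\eta_W}-1)^2\}\le4\eta_W.$$

Put $p_W=|W|/n$ and $\hat\theta_W=\sqrt{p_W}\,\hat u_W$. The variable $\|\theta_W\|^2$ has mean $p_W$ and variance $2p_W(1-p_W)/(n+2)$. Hence
$$\mathbb E\big(\|\theta_W\|-\sqrt{p_W}\big)^2\le\frac{\operatorname{Var}\|\theta_W\|^2}{p_W}\le\frac{2(1-p_W)}n .$$
This vanishes for a single window, and otherwise there are at most $n/d$ windows. Using (9),
$$\mathbb E\|\theta-\hat\theta\|^2\le2\sum_W\mathbb E\big(\|\theta_W\|-\sqrt{p_W}\big)^2+2\sum_Wp_W\,\mathbb E\|\hat u_W-u_W\|^2\le\frac4d+C\,\frac{d\log q}q .$$
By the choice of $d$, this is at most $C\sqrt{(\log q)/q}\le C\sqrt{nL/m}$. ∎
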